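# Near-Linear Width Suffices for Deep Equilibrium Models: Spectral Approximation and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every neuron of a deep equilibrium model (DEQ) depends on the weights of every other neuron. Existing analyses for general data therefore compare the Gram matrix of the equilibrium with its infinite-width limit entry by entry. This resolves the spectrum only down to the scale $m^{-1/2}$, where $m$ is the width. We prove that for smooth activations the true scale is $m^{-1+o(1)}$, for every data distribution in every dimension. The exponent is optimal and is the same as for independent random features. On $n$ arbitrary inputs, the width that preserves the least eigenvalue $\lambda_*$ of the population Gram matrix falls from $(n/\lambda_*)^2$ to $(n/\lambda_*)^{1+o(1)}$. For ReLU we obtain $n^{1+o(1)}\lambda_*^{-O(1)}$. As a consequence, a DEQ of sublinear width with a trained readout attains the minimax rates of its infinite-width kernel. The main tool is a matrix Chernoff bound in which smoothness replaces independence.

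## 1 INTRODUCTION

A deep equilibrium model (Bai et al., 2019) represents an input $x$ by the solution of $z=\phi(Wz+Ux)$. One matrix $W$ thus does the work of infinitely many layers. Much of the theory of these models concerns the kernel $K$ that they define at infinite width. Its relevance to an actual network depends on how many neurons are needed to reproduce $K$.

Ling et al. (2023) gave the first quantitative answer for Gaussian initialization. Let $\lambda_*$ be the least eigenvalue of the population Gram matrix on $n$ inputs. They showed that a ReLU DEQ retains half of this eigenvalue once $m\gtrsim(n/\lambda_*)^2$, up to a logarithm. They left open other activations and generalization.

For independent neurons, about $n/\lambda_*$ suffice, by the matrix Chernoff bound. The difference is decisive for generalization. The basic statistical rate $n^{-1/2}$ requires the spectrum of the kernel down to $n^{-1/2}$. Independent features reach this scale with about $\sqrt n$ neurons, whereas an entrywise analysis asks for $n$. Is the square a real cost of weight-sharing?

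We show that it is not. We first prove that the Gram operator barely changes when each neuron's contribution is averaged over that neuron's own incoming weights. This requires no independence between neurons. We then identify the average as the Gram operator of a fresh layer placed on top of the equilibrium. Together these facts give an approximate fixed-point equation, whose stability we prove in the semidefinite order.

### 1.1 Related Work

**Independent Features and Feedforward Networks.** Sums of independent rank-one matrices are controlled by the inequalities of Rudelson (1999) and Tropp (2012). They yield spectral approximation (Avron et al., 2017) and optimal learning rates (Rudi and Rosasco, 2017) for random features. They also give least-eigenvalue bounds at near-linear width for feedforward networks (Oymak and Soltanolkotabi, 2020; Banerjee et al., 2023). These arguments need the neurons of a layer to be independent given the previous layer.

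**Over-parameterized DEQs.** Infinite-width limits are studied by Agarwala and Schoenholz (2022), Feng and Kolter (2023) and Gao et al. (2023). Ling et al. (2024) describe the limiting kernels on Gaussian mixtures. Truong (2023) extends the bound $(n/\lambda_*)^2$ to smooth activations. Gao and Gao (2022) reach linear width for a special initialization, under which the equilibrium is a linear image of an explicit layer. For random recurrent networks, Clark (2026) derives the covariance of the neurons by a physics-style cavity calculation.

**Matrix Concentration under Dependence.** Matrix Efron–Stein and Poincaré inequalities (Paulin et al., 2016; Huang and Tropp, 2021) require a bound on a variance operator. For a DEQ, that operator is a more complicated Gram matrix than the original one. Our inequality is closer to the scalar fluctuation averaging of Erdős et al. (2013). Its proof uses the Gaussian rotation of Pisier (1986) and a Bernstein–Markov estimate in the spirit of Eskenazis and Ivanisvili (2020).

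### 1.2 Contributions

1. We determine the spectral resolution of a finite-width DEQ with a smooth activation, with the optimal exponent and for every distribution on the input sphere. For ReLU we obtain the same exponent whenever the data are not tightly clustered.
2. We deduce that a trained readout generalizes at the kernel rate with sublinear width. We also obtain global convergence at near-linear width for gradient descent with two step sizes.
3. We prove a dimension-free matrix Chernoff bound for dependent features.

## 2 PRELIMINARIES

**Notations.** The symbol $\|\cdot\|$ denotes a Hilbert or operator norm, $\preceq$ is the semidefinite order, and $N$ is a standard normal variable. A kernel is identified with its integral operator on $L^2(P)$. Pointwise products and powers of kernels are written with $\odot$. For $S\succ0$ we put $\|A\|_S=\|S^{-1/2}AS^{-1/2}\|$.

Constants $C,c$ and thresholds on $m$ may depend on the activation, on $\sigma_w$ and on fixed exponents. They never depend on $n,d,P,\lambda$ or the scale $s$ introduced below. An event is *negligible* if its probability is $O(m^{-D})$ for every $D$. We write $X\prec\alpha$ if $\|X\|_{L^p}\le C_{p,\varepsilon}m^\varepsilon\alpha$ for all $p\geq 1$ and $\varepsilon>0$, uniformly in inputs and neuron indices.

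### 2.1 Problem Setup

The equilibrium $z(x)\in\mathbb R^m$ solves
$$z(x)=\phi\big(Wz(x)+Ux\big),$$
and the prediction is $a^\top z(x)$. We call $\phi$ *smooth* if it is $C^\infty$, $|\phi'|\le1$, and each higher derivative is bounded. Examples are tanh, sigmoid and softplus, as well as GELU and SiLU divided by their Lipschitz constants.

**Assumption 1 (Random initialization).** Let $0<\sigma_w^2<1/8$ and $g=\sqrt2\sigma_w<1/2$. The entries $W_{ij}\sim\mathcal N(0,g^2/m)$, $U_{ij}\sim\mathcal N(0,2/d)$ and $a_i\sim\mathcal N(0,1/m)$ are independent.

**Assumption 2 (Input data).** $P$ is any probability measure on $\{x\in\mathbb R^d:\|x\|=\sqrt d\}$.

The initialization is that of Ling et al. (2023). Both assumptions are in force throughout. Fix $2g<\kappa_0<\kappa<1$. With probability $1-e^{-cm}$ we have $\|W\|<\kappa_0$, and then the equilibrium exists and is unique.

### 2.2 Empirical and Population Kernels

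Put $\rho(x,x')=x^\top x'/d$ and $\hat K(x,x')=z(x)^\top z(x')/m$.

**Definition 1.** Let $q$ solve $q=g^2\mathbb E\phi(\sqrt qN)^2+2$. Let $Q(u)=\mathbb E\phi(\gamma)\phi(\gamma')$, where $\gamma,\gamma'$ are centered Gaussians with variance $q$ and covariance $u$. The population kernel $K=K(\rho)$ is defined pointwise by
$$K=Q(\Lambda),\qquad \Lambda=g^2K+2\rho .$$

The equations for $\sqrt q$ and for $K$ are contractions. We have $Q^{(k)}(u)=\mathbb E\phi^{(k)}(\gamma)\phi^{(k)}(\gamma')$, and $Q$ has nonnegative Taylor coefficients (Daniely et al., 2016). Hence so does $K(\rho)$. For ReLU, $K$ is the kernel of Ling et al. (2023).

**Definition 2.** $\hat K$ is a *$(t,\lambda)$-approximation* of $K$ if
$$(1-t)(K+\lambda)\preceq\hat K+\lambda\preceq(1+t)(K+\lambda)\quad\text{on }L^2(P).$$

### 2.3 Challenges in the Analysis

An entry of $\hat K$ fluctuates on the scale $m^{-1/2}$. Reaching $\lambda\approx1/m$ therefore requires cancellation among entries, simultaneously in all directions of $L^2(P)$. Gaussian conditioning, the method of Ling et al. (2023), represents the pre-activations in an adaptively chosen subspace. With many inputs, this subspace is too large for a net argument. Errors also pass repeatedly through the layer, and we have no contraction estimate in the norm $\|\cdot\|_{K+\lambda}$.

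## 3 MAIN RESULTS

In this section $\varepsilon>0$ is an arbitrary fixed number and $t\in(0,1/2]$.

### 3.1 Spectral Approximation

**Theorem 1.** Let $\phi$ be smooth. If $m^{1-\varepsilon}\ge1/(t^2\lambda)$, then outside a negligible event $\hat K$ is a $(t,\lambda)$-approximation of $K$.

The exponent of $\lambda$ is optimal for every nonconstant activation. Indeed, let $P$ be uniform on $m+1$ orthogonal inputs. Then $\hat K$ has a null vector, while $K\succeq(K(1)-K(0))/(m+1)$ and $K(1)>K(0)$. A $(1/2,\lambda)$-approximation thus forces $\lambda\ge c/m$.

For ReLU, one parameter of the data enters.

**Theorem 2.** Let $\phi$ be ReLU and $\lambda\le1$. Let $R\ge2$ be an even integer with $\|\rho^{\odot R}\|\le\lambda$. If $m^{1-\varepsilon}\ge(R/t)^{100}/\lambda$, then outside a negligible event $\hat K$ is a $(t,\lambda)$-approximation of $K$.

For example, suppose that $P\{x':|\rho(x,x')|\ge1/2\}\le\lambda/2$ for all $x$. Then $R=O(\log(2/\lambda))$ is admissible, and the width is again $\lambda^{-1-o(1)}$.

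Now take inputs $x_1,\dots,x_n$. Put $Z=[z(x_1),\dots,z(x_n)]$, $G=Z^\top Z$ and $K_X=(K(x_i,x_j))_{ij}$. Suppose that $\lambda_*=\lambda_{\min}(K_X)>0$.

**Corollary 1.** Suppose that $\phi$ is smooth and $m^{1-\varepsilon}\ge n/(t^2\lambda_*)$, or that $\phi$ is ReLU and $m^{1-\varepsilon}\ge n/(t\lambda_*)^{140}$. Outside a negligible event,
$$(1-t)K_X\preceq G/m\preceq(1+t)K_X .$$

We have not optimized the exponents $100$ and $140$.

### 3.2 Generalization

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim P$, $\mathbb E[y\mid x]=f_*(x)\in L^2(P)$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. Keep $W,U$ at initialization, and put
$$\hat a=\arg\min_a\frac1n\sum_i\big(a^\top z(x_i)-y_i\big)^2+\lambda m\|a\|^2,\qquad d_\lambda=\operatorname{tr}K(K+\lambda)^{-1}.$$

**Theorem 3.** Let $\phi$ be smooth and fix $\delta\in(0,1)$. Suppose that $m$ is sufficiently large, $m^{1-\varepsilon}\ge1/\lambda$, and $C\lambda^{-1}\log m\le n\le e^{\sqrt m}$. With probability at least $1-\delta$,
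$$\|\hat a^\top z-f_*\|_{L^2(P)}^2\le\frac C\delta\Big(\lambda\langle f_*,(K+\lambda)^{-1}f_*\rangle+\frac{\sigma^2(1+d_\lambda)}n\Big).$$
For ReLU, under the additional hypotheses of Theorem 2 with $t=1/4$, the bound holds with $1/\lambda$ in place of $d_\lambda$.

This is the usual bound for ridge regression with the infinite-width kernel. Suppose that $f_*$ lies in the reproducing kernel Hilbert space of $K$. Then width $n^{1/2+o(1)}$ gives risk $O(n^{-1/2})$ for every $P$. If also $d_\lambda=O(\lambda^{-b})$ with $0<b<1$, then width $n^{1/(1+b)+o(1)}$ gives risk $O(n^{-1/(1+b)})$. This rate is minimax when the eigenvalues of $K$ are of order $j^{-1/b}$ (Caponnetto and De Vito, 2007). Both width exponents agree with those of Rudi and Rosasco (2017) for independent features without data-dependent sampling.

### 3.3 Global Convergence

**Corollary 2.** Assume the hypotheses of Corollary 1 with $t=1/2$, together with $d\le m$ and $|y_i|\le C$. Run gradient descent on $\Phi=\frac12\|Z^\top a-y\|^2$. Use step $\eta\le c/(mn)$ for $a$ and step $\eta'\le c\eta\lambda_*/n$ for $(W,U)$. Outside a negligible event, for all $\tau\ge0$,
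$$\|W(\tau)\|\le\kappa,\qquad\Phi(\tau)\le(1-\eta m\lambda_*/16)^{2\tau}\Phi(0).$$

Ling et al. (2023) use a common step size. We make no claim about that algorithm at this width.

## 4 ANALYSIS AT INITIALIZATION

Let $\omega=[\sqrt mW/g,\ \sqrt{d/2}\,U]$. This is a standard Gaussian matrix, and its row $\omega_i$ holds the incoming weights of neuron $i$. The pre-activation is $h=\omega v$, where
$$v(x)=\big(gz(x)/\sqrt m,\ \sqrt{2/d}\,x\big).$$
Let $\mathbb E_i$ average over row $i$. For an independent copy $\omega'$, put
$$\partial^kF=\frac{d^k}{d\theta^k}F(\omega\cos\theta+\omega'\sin\theta)\Big|_{\theta=0}.$$

An activation has *scale* $s\in[m^{-1/2},1]$ if $|\phi(0)|\le C$, $|\phi'|\le1$ and $|\phi^{(k)}|\le C_ks^{1-k}$ for all $k\ge2$. Smooth activations have scale $1$. The smoothed ReLU $\phi_s(u)=\mathbb E(u+sN)_+$ has scale $s$.

To define $z$ for all $\omega$, we multiply it by $\chi(\operatorname{tr}(W^\top W/\kappa^2)^m)$. Here $0\le\chi\le1$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. For large $m$ this changes nothing when $\|W\|<\kappa_0$, and it gives $0$ when $\|W\|\ge\kappa$. For an activation of scale $s$, the modified $z$ is smooth in $\omega$. Each $\partial^kz$ is bounded by a polynomial in $m,\|W'\|,\|Ux\|,\|U'x\|$. Negligible events can therefore be discarded when proving $\prec$ bounds.

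### 4.1 Bound between a dependent sum and its row-wise average

**Theorem 4.** Let $y_1,\dots,y_m$ be smooth functions of $\omega$, with values in a separable Hilbert space and derivatives of polynomial growth. Let $\alpha>0$ and $\beta\ge1$, and suppose that $\|\partial^ky_i\|\prec\alpha\beta^k$ for every $k\ge0$. Put
$$M=\frac1m\sum_iy_iy_i^*,\qquad\bar M=\frac1m\sum_i\mathbb E_i\,y_iy_i^* .$$
For every $\varepsilon>0$ and every sufficiently large even $p$,
$$\big(\mathbb E\|M-\bar M\|^p\big)^{1/p}\le\mathfrak e\,\big(\mathbb E\|\bar M\|^p\big)^{1/2p}+\mathfrak e^2,\qquad\mathfrak e=Cm^\varepsilon\frac{\alpha\beta}{\sqrt m}.$$

This has the form of Rudelson's inequality, although each $y_i$ may depend on all the rows.

*Sketch of Proof.* Let $H=M-\bar M$. Integration by parts bounds $\|H\|^2$ by $\|\partial H\|$ times a Gaussian series of the size found for independent features. Bounds on high derivatives show that $\|\partial H\|\lesssim m^\varepsilon\beta\|H\|$. One factor of $\|H\|$ then cancels, so the variance operator never has to be computed. Appendix B has the full proof.

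### 4.2 Bound between a resampled neuron and a fresh neuron

Let $\xi$ be an independent standard Gaussian row. Let $\omega^i$ be $\omega$ with row $i$ replaced by $\xi$.

**Lemma 1.** Let $\phi$ have scale $s$.

1. $|z_i|\prec1$, and $|\partial^kz_i|\prec s^{1-k}$ for $k\ge1$.
2. $|z_i(x;\omega^i)-\phi(\xi^\top v(x;\omega))|\prec m^{-1/2}$.
3. If a second 1-Lipschitz activation is uniformly within $Cs$ of $\phi$, its equilibrium $\tilde z$ satisfies $\|z-\tilde z\|\le Cs\sqrt m$ and $|z_i-\tilde z_i|\prec s$.
4. $\|v\|\le C$ with probability $1-e^{-cm}$, and the Jacobian of $v$ in $\omega$ has norm $\prec m^{-1/2}$.

The proof, a leave-one-out argument, is in Appendix C. A *feature* error of size $m^{-1/2}$, as in part 2, has a Gram operator of size $1/m$. This is the resolution we seek.

### 4.3 Bound between the empirical and population kernels

**Theorem 5.** Let $\phi$ have scale $s$. Then $|\hat K-K|\prec s^{-1}m^{-1/2}$ pointwise. If $s^8m\lambda\ge m^{\varepsilon_0}$ for a fixed $\varepsilon_0>0$, then
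$$\|\hat K-K\|_{K+\lambda}\prec s^{-4}(m\lambda)^{-1/2}.$$

*Sketch of Proof.* By Theorem 4 and Lemma 1, $\hat K$ nearly solves the equation for $K$. Inverting the linearized equation multiplies the error pointwise by $1/(1-g^2Q'(\Lambda))$. This multiplier also arises as the derivative of a family of kernels lying below $K$, which bounds its effect. Appendix D has the full proof.

### 4.4 Bound between ReLU and smoothed models

**Theorem 6.** Let $\phi$ be ReLU, and let $m^{-1+\varepsilon_0}\le\lambda\le1$ for a fixed $\varepsilon_0>0$. With $R$ as in Theorem 2,
$$\|\hat K-K\|_{K+\lambda}\prec R^{5/2}(m\lambda)^{-1/40}.$$

*Sketch of Proof.* We sum the differences between the equilibria for $\phi_s$ and $\phi_{2s}$ over dyadic $s$. Each difference has amplitude $s$ and varies at rate $1/s$. The product $\alpha\beta$ in Theorem 4 is therefore the same at every scale. Appendix E has the full proof.

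### 4.5 Proof of Theorems 1 and 2

A $(t,\lambda)$-approximation means that $\|\hat K-K\|_{K+\lambda}\le t$. The hypothesis of Theorem 1 gives $(m\lambda)^{-1/2}\le tm^{-\varepsilon/2}$. That of Theorem 2 gives $R^{5/2}(m\lambda)^{-1/40}\le tm^{-\varepsilon/40}$. Apply Theorem 5 with $s=1$ or Theorem 6, respectively, and then Markov's inequality with a high moment. ∎

**Discussion on comparisons with Ling et al. (2023) and Truong (2023).** For smooth activations, Corollary 1 replaces the earlier width by its square root, up to $m^{o(1)}$. It asks for more derivatives than Truong does. For ReLU it gives the optimal width $n^{1+o(1)}$ whenever $\lambda_*\ge n^{-o(1)}$. When $\lambda_*$ is polynomially small, the bound of Ling et al. can be better. Theorems 1 and 2 also cover distributions with infinite support, as Theorem 3 requires.

## 5 CONCLUSION

In the contractive regime, weight-sharing does not change the exponent of the width needed to reproduce the kernel. For smooth activations this holds for every input distribution, and it transfers kernel learning rates to finite DEQs. Three questions remain open here: removing $R$ for ReLU, treating larger $\sigma_w$, and bounding the test error when the hidden weights move substantially.

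## A USEFUL TECHNICAL LEMMAS

**Lemma 2 (Landau–Kolmogorov).** If $F$ is a $C^k$ curve on $[0,h]$ in a Banach space and $k\ge2$, then
$$\|F'(0)\|\le C_k\big(h^{-1}\sup\|F\|+h^{k-1}\sup\|F^{(k)}\|\big).$$

*Proof.* Choose $c_j$ such that $\sum_{j<k}c_j\pi(j/k)=\pi'(0)$ for all polynomials $\pi$ of degree less than $k$. Apply this formula to the Taylor expansion of $F(h\,\cdot)$. ∎

**Lemma 3 (Gaussian inequalities).** For symmetric matrices $A_j$, independent standard normals $N_j$ and even $p$ (Buchholz, 2001),
$$\mathbb E\operatorname{tr}\Big(\sum_jN_jA_j\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum_jA_j^2\Big)^{p/2}.$$
For a smooth scalar function $F$ of $\omega$, we have $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ (Pisier, 1986).

**Lemma 4 (Schur products).** Let $\psi$ be a positive semidefinite kernel with $\psi(x,x)\le\bar\psi$. The map $A\mapsto\psi\odot A$ extends to bounded operators, preserves $\preceq$, and satisfies $\psi\odot I\preceq\bar\psi I$.

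*Proof.* Write $\psi(x,x')=\sum_k\psi_k(x)\psi_k(x')$. The map is $A\mapsto\sum_k\psi_kA\psi_k$, where each $\psi_k$ acts by multiplication. ∎

For $\psi=\sum_r\psi_r\rho^{\odot r}$, put $\|\psi\|_{\mathcal W}=\sum_r|\psi_r|$.

**Lemma 5 (Mehler).** Let $\Gamma$ be a standard Gaussian matrix. Let $\Psi(x),\Psi'(x)$ be square-integrable Hilbert-valued functions of $\Gamma x$ and of variables independent of $\Gamma$. Then $\psi=\mathbb E\langle\Psi(x),\Psi'(x')\rangle$ is a power series in $\rho$, and $\|\psi\|_{\mathcal W}\le\|\Psi(x)\|_{L^2}\|\Psi'(x)\|_{L^2}$.

*Proof.* The coefficient $\psi_r$ is the inner product of the Hermite components of degree $r$. Apply Cauchy–Schwarz. ∎

**Lemma 6.** Fix $k$ and $\varepsilon>0$. Let $F:[-m^C,m^C]^k\to\mathbb R^m$ be a random map that is $m^C$-Lipschitz outside a negligible event. Let $w\sim\mathcal N(0,g^2I/m)$ be independent of $F$. Outside a negligible event,
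$$|w^\top F(u)|\le m^{\varepsilon-1/2}\|F(u)\|+m^{-1}\quad\text{for all }u.$$

*Proof.* Condition on $F$, and apply the Gaussian tail bound on a sufficiently fine net of polynomial size. ∎

**Two norms.** In Appendices D and E we fix a small $\varepsilon$, a large even $p$ and a deterministic operator $S\succeq\lambda I$. For a random Hilbert-valued feature map $\Psi$, let $\operatorname{Gr}\Psi$ be the kernel $\langle\Psi(x),\Psi(x')\rangle$. Put
$$\|A\|_*=(\mathbb E\|A\|_S^p)^{1/p},\qquad[\Psi]=\|\operatorname{Gr}\Psi\|_*^{1/2}.$$
The number $[\Psi]$ is the $L^{2p}$ norm of the operator $f\mapsto\int(S^{-1/2}f)\Psi\,dP$. So $[\cdot]$ is a seminorm, and
$$\|\operatorname{Gr}\Psi-\operatorname{Gr}\Psi'\|_*\le[\Psi-\Psi']\big(2[\Psi]+[\Psi-\Psi']\big).\tag{1}$$
Bounding operator norms by Hilbert–Schmidt norms and using Minkowski's inequality gives
$$|A(x,x')|\prec\alpha\ \Rightarrow\ \|A\|_*\le\frac{Cm^\varepsilon\alpha}\lambda,\qquad\|\Psi(x)\|\prec\alpha\ \Rightarrow\ [\Psi]\le\frac{Cm^\varepsilon\alpha}{\sqrt\lambda}.\tag{2}$$
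Features that involve $\xi$ are regarded as elements of $L^2(\xi)$.

## B PROOF FOR SECTION 4.1

By scaling we may take $\alpha=1$. Our estimates are dimension-free, so we may compress to a finite-dimensional subspace and pass to the limit.

Put $X_i=y_iy_i^*/m$ and $\|A\|_{(p)}=(\mathbb E\operatorname{tr}A^p)^{1/p}$. Let $\mathsf P^i_u$ be the Ornstein–Uhlenbeck semigroup in row $i$. It replaces $\omega_i$ by $e^{-u}\omega_i+\sqrt{1-e^{-2u}}\,\xi$ and averages over $\xi$. Define
$$M_u=\sum_i\mathsf P_u^iX_i,\qquad H_u=M_u-\bar M,\qquad\Xi=\sup_{u\ge0}\|H_u\|_{(p)}<\infty .$$
Since $H_0=M-\bar M$, it suffices to bound $\Xi$.

**(1) Integration by parts.** Let $\partial_{ij}$ differentiate in $\omega_{ij}$, and put
$$A_u=\sum_{i,j}\omega'_{ij}\,\partial_{ij}\mathsf P^i_uX_i .$$
If $\mathsf L_i$ generates $\mathsf P^i$, then $H_t=-\int_t^\infty\sum_i\mathsf L_i\mathsf P_u^iX_i\,du$. Gaussian integration by parts gives
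$$\mathbb E\operatorname{tr}H_t^p=\int_t^\infty\sum_{i,j}\mathbb E\operatorname{tr}\big(\partial_{ij}\mathsf P_u^iX_i\;\partial_{ij}(H_t^{p-1})\big)\,du=\int_t^\infty\mathbb E\operatorname{tr}\big(A_u\,\partial(H_t^{p-1})\big)\,du .$$
Expand the derivative and apply Hölder's inequality for Schatten norms. After cancelling $\|H_t\|_{(p)}^{p-2}$, we get
$$\|H_t\|_{(p)}^2\le p\,\|\partial H_t\|_{(p)}\int_0^\infty\|A_u\|_{(p)}\,du.\tag{3}$$

**(2) The derivative of $H_t$.** When $\omega$ is rotated towards $\omega'$ inside $\mathsf P_t^iX_i$, we may also rotate $\xi$ towards an independent copy. This leaves the average unchanged, and the argument of $X_i$ becomes a rotation of two independent standard Gaussian matrices. Jensen's inequality therefore gives $\|\partial^k\mathsf P^i_tX_i\|_{(p)}\le\|\partial^kX_i\|_{(p)}$. By the product rule and the hypothesis, $\|\partial^kH_t\|_{(p)}\le Cm\beta^k$.

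Consider the curve $\theta\mapsto H_t(\omega\cos\theta+\omega'\sin\theta)$. By rotation invariance, the norms of this curve and of its derivatives do not depend on $\theta$. Lemma 2, with $h=1/(m^\varepsilon\beta)$ and $k\ge2/\varepsilon$, yields
$$\|\partial H_t\|_{(p)}\le Cm^\varepsilon\beta\big(\|H_t\|_{(p)}+m^{-1}\big).$$
Substituting in (3), we obtain
$$\Xi\le Cm^\varepsilon\beta\int_0^\infty\|A_u\|_{(p)}\,du+m^{-1}.\tag{4}$$

**(3) The Gaussian series.** We have $\partial_{ij}\mathsf P_u^iX_i=(e^{2u}-1)^{-1/2}\mathbb E_\xi[\xi_jX_i]$, with $X_i$ evaluated at the perturbed matrix. Bessel's inequality, applied to $X_if$ for each vector $f$, gives the reverse Poincaré inequality
$$\sum_{i,j}(\partial_{ij}\mathsf P_u^iX_i)^2\preceq\frac{V_u}{e^{2u}-1},\qquad V_u=\sum_i\mathsf P_u^i(X_i^2).$$
Since $X_i$ has rank at most one,
$$X_i^2=m^{-1}\|y_i\|^2X_i\preceq m^{\varepsilon-1}X_i+X_i^2\,\mathbf 1\{\|y_i\|^2>m^\varepsilon\}.$$
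All moments of the last term are $O(m^{-D})$ for every $D$. Put $B=(\mathbb E\|\bar M\|^p)^{1/p}+\Xi+m^{-1}$. Then $\|V_u\|$ has $L^p$ norm at most $Cm^{\varepsilon-1}B$. Also, $\operatorname{tr}V_u$ has $L^p$ norm at most $Cm^{\varepsilon-1}\le Cm^\varepsilon B$. Hence
$$\mathbb E\operatorname{tr}V_u^{p/2}\le\mathbb E\big[\operatorname{tr}V_u\,\|V_u\|^{p/2-1}\big]\le Cm\,(m^{\varepsilon-1}B)^{p/2}.$$
For $p\ge2/\varepsilon$, Lemma 3 now gives
$$\|A_u\|_{(p)}\le Cm^{\varepsilon-1/2}B^{1/2}(e^{2u}-1)^{-1/2}.$$
The last factor is integrable on $(0,\infty)$. So (4) becomes $\Xi\le Cm^{2\varepsilon-1/2}\beta B^{1/2}+m^{-1}$. Solve this inequality for $\Xi$ and rename $\varepsilon$. ∎

## C PROOF FOR SECTION 4.2

We work on the event where $\|W\|<\kappa_0$, $\|W'\|\le C$ and $\|Ux\|,\|U'x\|\le C\sqrt m$. Contraction gives $\|z\|\le C\sqrt m$. It also gives the first bound in part 3, which holds for all $\omega$ because of the cutoff. To first order, a perturbation $V$ of $\omega$ changes $z$ by
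$$\big(I-\operatorname{diag}(\phi'(h))W\big)^{-1}\operatorname{diag}(\phi'(h))\,Vv .$$
This proves part 4.

Let $w_j,u_j$ be the rows of $W,U$. Fix $i$ and clamp neuron $i$ at a value $b$. That is, let $\zeta(b)$ solve
$$\zeta_i=b,\qquad\zeta_j=\phi(w_j^\top\zeta+u_j^\top x)\quad(j\ne i).$$
This map is defined whenever $W$ without row $i$ has norm below $\kappa_0$; set it to zero otherwise. It is independent of row $i$ and is $C$-Lipschitz in $b$. On our event, $z=\zeta(z_i)$.

Lemma 6 applied to $\zeta$ gives $|w_i^\top z|\prec1$, so $|z_i|\prec1$. Apply it next to $\zeta(b)-\tilde\zeta(b')$, where $\tilde\zeta$ uses the second activation. This gives $|w_i^\top(z-\tilde z)|\prec s$ and completes part 3.

The matrices $\omega$ and $\omega^i$ have the same map $\zeta$. Therefore
$$z(\omega^i)-z(\omega)=\zeta(z_i(\omega^i))-\zeta(z_i(\omega))$$
has norm $\prec1$. Lemma 6 gives $|\xi^\top(v(\omega^i)-v(\omega))|\prec m^{-1/2}$. Since $z_i(\omega^i)=\phi(\xi^\top v(\omega^i))$ outside a negligible event, part 2 follows.

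For part 1, we show by induction on $k\ge1$ that $\partial^kh$ and $\partial^kz$ have sup norm $\prec s^{1-k}$. Differentiation gives
$$\partial^kh=\sum_{j=0}^k\binom kj(\partial^{k-j}W)\,\partial^jz+(\partial^kU)x,\qquad\partial^kz=\phi'(h)\odot\partial^kh+r_k .$$
Each $\partial^jW$ is $\pm W$ or $\pm W'$. The remainder $r_k$ is a sum of coordinatewise products $\phi^{(l)}(h)\,\partial^{k_1}h\cdots\partial^{k_l}h$, with $l\ge2$, $k_j\geq1$ and $\sum k_j=k$. By induction, $\|r_k\|_\infty\prec s^{1-k}$. Solving the two equations for $\partial^kz$ then gives $\|\partial^kz\|\prec\sqrt m\,s^{1-k}$.

Differentiate $z=\zeta(z_i)$ along the rotation. This expresses each $\partial^jz$, $j\le k$, as a function of the scalars $z_i,\dots,\partial^kz_i$ and the other rows of $\omega,\omega'$. The scalars are polynomially bounded in $m$, and so is the Lipschitz constant of the function in them. Lemma 6 applies to both $w_i$ and $w_i'$, and gives $|\partial^kh_i|\prec s^{1-k}$. The second equation closes the induction. ∎

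## D PROOF FOR SECTION 4.3

**(1) A fresh layer.** Let $\mathfrak e_0=Cm^\varepsilon s^{-1}(m\lambda)^{-1/2}$ and $\Psi(x)=m^{-1/2}(z_i(x;\omega^i))_{i\le m}$. Apply Theorem 4 to $y_i=S^{-1/2}z_i\in L^2(P)$. By Lemma 1 we may take $\alpha=\lambda^{-1/2}$ and $\beta=1/s$. This gives
$$\|\hat K-\operatorname{Gr}\Psi\|_*\le\mathfrak e_0[\Psi]+\mathfrak e_0^2,\qquad\text{and hence}\qquad[\Psi]\le\|\hat K\|_*^{1/2}+2\mathfrak e_0 .$$
Let $\tilde v(x)$ be any function of $\omega$ with $\|\tilde v-v\|\prec s^{-1}m^{-1/2}$. By Lemma 1(2), $\Psi(x)$ is at distance $\prec s^{-1}m^{-1/2}$ from the feature whose $m$ coordinates all equal $m^{-1/2}\phi(\xi^\top\tilde v(x))$. So (1) and (2) give
$$\|\hat K-\operatorname{Gr}\phi(\xi^\top\tilde v)\|_*\le C\mathfrak e_0\big(\|\hat K\|_*^{1/2}+\mathfrak e_0\big).\tag{5}$$

**(2) Pointwise bounds.** Use (5) with $P$ uniform on $\{x,x'\}$, $S=I$ and $\tilde v=v$. It yields
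$$\big|\hat K(x,x')-\mathbb E_\xi\phi(\xi^\top v(x))\phi(\xi^\top v(x'))\big|\prec s^{-1}m^{-1/2}.$$
We have $\|v\|^2=g^2\hat K(x,x)+2$. Thus $\|v\|$ is, up to the same error, a fixed point of the $g$-Lipschitz map $r\mapsto(g^2\mathbb E\phi(rN)^2+2)^{1/2}$. Consequently $\hat v=\sqrt q\,v/\|v\|$ satisfies $\|\hat v-v\|\prec s^{-1}m^{-1/2}$.

Put $\hat\Lambda=\operatorname{Gr}\hat v$. Up to this error again, $\hat K=Q(\hat\Lambda)$ and $\hat\Lambda=g^2\hat K+2\rho$. Since $|Q'|\le1$,
$$|\hat K-K|+|\hat\Lambda-\Lambda|\prec s^{-1}m^{-1/2}.\tag{6}$$

**(3) The multipliers.** From now on, $S=K+\lambda$ and $J=m^\varepsilon s^{-2}$. The pointwise expressions
$$\mu=\frac1{1-g^2Q'(\Lambda)},\qquad\nu=\frac{Q'(\Lambda)}{1-g^2Q'(\Lambda)}$$
define bounded positive semidefinite kernels. For $w\in[0,1]$, let $K_w$ solve
$$K_w=wQ\big(w(g^2K_w+2\rho)\big).$$
Iterating from zero and using the Schur product theorem shows that $0\preceq K_w\preceq K$. Implicit differentiation, with $|Q^{(j)}|\le C_js^{2-2j}$, gives
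$$|\partial_w^kK_w|\le C_ks^{-2k},\qquad\partial_wK_w\big|_{w=1}=\mu\odot K+\nu\odot\Lambda .$$
Apply Lemma 2 to $u\mapsto\langle f,K_{1-u}f\rangle$, with $h=1/J$ and $k\ge1/\varepsilon$. As $\lambda\ge1/m$, we get
$$\mu\odot K+\nu\odot\Lambda\preceq CJ(K+m^{-1})\preceq CJS.\tag{7}$$
By Lemma 4 it follows that $\|\mu\odot A\|_S\le CJ\|A\|_S$ for every self-adjoint $A$.

**(4) Closing the equation.** Put $\Delta=\hat K-K$ and $\mathfrak e=Cm^\varepsilon s^{-2}(m\lambda)^{-1/2}$. For $\varepsilon<\varepsilon_0/4$ we have $J\mathfrak e\to0$. Define
$$E_1=\hat K-Q(\hat\Lambda),\qquad E_2=\hat\Lambda-\operatorname{Gr}v,\qquad E_3=Q(\hat\Lambda)-Q(\Lambda)-Q'(\Lambda)\odot(\hat\Lambda-\Lambda).$$
Because $\operatorname{Gr}v=\Lambda+g^2\Delta$, we have the exact identity
$$\Delta=\mu\odot(E_1+E_3)+\nu\odot E_2 .$$
By (5) with $\tilde v=\hat v$, we have $\|E_1\|_*\le C\mathfrak e(1+\|\Delta\|_*)$. By (6), $|E_3|\prec s^{-4}/m$, so $\|E_3\|_*\le C\mathfrak e^2$.

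For the last term, write $\nu=\operatorname{Gr}\psi$ with $\psi$ deterministic and bounded. Then $\nu\odot E_2=\operatorname{Gr}(\psi\otimes\hat v)-\operatorname{Gr}(\psi\otimes v)$. Moreover,
$$\operatorname{Gr}(\psi\otimes v)=\nu\odot\Lambda+\mu\odot\Delta-\Delta .$$
So (7) gives $[\psi\otimes v]^2\le CJ(1+\|\Delta\|_*)$, while (2) gives $[\psi\otimes(\hat v-v)]\le C\mathfrak e$. Applying (1) and collecting the three terms,
$$\|\Delta\|_*\le CJ\mathfrak e\,(1+\|\Delta\|_*).$$
The left side is finite and $J\mathfrak e\to0$. Hence $\|\Delta\|_*\le Cm^{2\varepsilon}s^{-4}(m\lambda)^{-1/2}$. ∎

## E PROOF FOR SECTION 4.4

**(1) A reference operator.** Take $S=\sum_{r<R}\rho^{\odot r}+R\lambda I$. For $r\ge R$ we have $|\rho|^r\le\rho^R$ pointwise, so $\|\rho^{\odot r}\|\le\lambda$. It follows that $\rho^{\odot j}\preceq S$ and $\rho^{\odot j}\odot S\preceq2S$ for all $j$. By Lemma 4, for self-adjoint $A$,
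$$\|\psi\|_S\le\|\psi\|_{\mathcal W},\qquad\|\psi\odot A\|_S\le2\|\psi\|_{\mathcal W}\|A\|_S.\tag{8}$$

We claim that $S\preceq CR^{5/2}(K+\lambda)$. It suffices to show that the coefficients of $K(\rho)$ satisfy $k_r\ge c(1+r)^{-5/2}$.

For ReLU, $Q''(qu)$ is a positive multiple of $(1-u^2)^{-1/2}$, and $Q(0)>0$. So $Q(qu)=\sum b_ju^j$ has $b_j\ge c(1+j)^{-5/2}$ for even $j$. The function $\Lambda(\rho)/q$ is a probability generating function. Its law has finite mean and positive mass at $0$ and $1$. For the random walk $\Sigma_j$ with this step law,
$$k_r=\sum_jb_j\,\mathbb P(\Sigma_j=r).$$
By the renewal theorem, the walk visits each $r$ with probability at least $c$. Any first visit occurs by the $r$-th nonzero step, whose expected time is $O(r)$. So with probability at least $c/2$ there is a visit by time $Cr$. If its time is odd, one further zero step makes it even. This proves the claim.

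It remains to prove that $\|\hat K-K\|_S\prec(m\lambda)^{-1/40}$. Put $\mathfrak e=Cm^\varepsilon(m\lambda)^{-1/4}$ and $s_0=(m\lambda)^{-1/10}$, with $\varepsilon$ small compared with $\varepsilon_0$.

**(2) Two adjacent scales.** Let $m^{-1/2}\le s\le s_0/2$. Indices $j,l\in\{1,2\}$ refer to the activations $\varphi_1=\phi_s$ and $\varphi_2=\phi_{2s}$. In steps (2) and (3), $z_j$ and $v_j$ denote the corresponding vectors. Put
$$T_j=[z_j/\sqrt m],\qquad Y=[(z_1-z_2)/\sqrt m].$$
The number $r_j=\mathbb E\|v_j(x)\|\in[\sqrt2,C]$ does not depend on $x$. Define
$$\hat v_j=r_jv_j/\|v_j\|,\qquad\gamma_j=\xi^\top\hat v_j,\qquad F=\varphi_1(\gamma_1)-\varphi_2(\gamma_2).$$
Lemmas 1(4) and 3 give $\|\hat v_j-v_j\|\prec m^{-1/2}$. Lemma 1(3) gives $\|\hat v_1-\hat v_2\|\le Cs$.

Apply Theorem 4 to the coordinates of $z_1-z_2$, multiplied by $S^{-1/2}$. By Lemma 1 we may take $\alpha=s/\sqrt\lambda$ and $\beta=1/s$. Using Lemma 1(2) as in Appendix D, we obtain
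$$Y\le[F]+C\mathfrak e.\tag{9}$$

**(3) Bounding $[F]$.** Put $L_{jl}=\langle\hat v_j(x),\hat v_l(x')\rangle$ and $\mathring L_{jl}=L_{jl}-\mathbb EL_{jl}$. Lemmas 1(4) and 3 give $|\mathring L_{jl}|\prec m^{-1/2}$. Let $Q_{jl}(u)=\mathbb E\varphi_j(\gamma)\varphi_l(\gamma')$, for centered Gaussians with standard deviations $r_j,r_l$ and covariance $u$. Then
$$\operatorname{Gr}F=\sum_{j,l}(-1)^{j+l}Q_{jl}(L_{jl}).$$
With $\psi_{jl}=\mathbb EQ'_{jl}(L_{jl})$, define the kernel $E$ by
$$\operatorname{Gr}F=\mathbb E\operatorname{Gr}F+\sum_{j,l}(-1)^{j+l}\psi_{jl}\odot\mathring L_{jl}+E.\tag{10}$$

*The remainder.* Since $|Q'_{jl}|\le1$, we always have $|E|\prec m^{-1/2}$. Suppose now that $|\rho|\le1-1/R$. Comparing the input blocks of the two unit vectors gives
$$1-\frac{|L_{jl}|}{r_jr_l}\ge\frac{1-\rho^2}{\|v_j\|^2}\ge\frac cR$$
outside a negligible event. The same bound, with a smaller $c$, holds for $\mathbb EL_{jl}$. The function $Q'_{jl}$ is a power series in the correlation, and its coefficients have absolute sum at most $1$. Hence $|Q_{jl}''|\le CR$ on this range. Taylor expansion about $\mathbb EL_{jl}$ gives $|E|\prec R/m$.

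On the remaining pairs, $4\rho^R\ge1$. So $|E|$ is bounded everywhere by $4m^{\varepsilon-1/2}\rho^R$ plus a kernel that is pointwise $\prec R/m$. Therefore $\|E\|_*\le C\mathfrak e^2$.

*The deterministic kernels.* We use Lemma 5, treating the input block of $\xi$ as one more row of the input weights. It shows that $\mathbb E\operatorname{Gr}F$ and $\mathbb E\operatorname{Gr}(\hat v_1-\hat v_2)$ have $\mathcal W$-norm at most $Cs^2$. Also, $\psi_{jl}=\mathbb E\varphi_j'(\gamma_j(x))\varphi_l'(\gamma_l(x'))$, so $\psi_{12}=\psi_{21}$ and $\|\psi_{11}\|_{\mathcal W}\le1$.

We have $\mathbb E(\varphi_j'(\gamma_j)-\mathbf 1\{\gamma_j>0\})^2\le Cs$. The variables $\gamma_1(x),\gamma_2(x)$ differ in sign with probability at most $Cs$. Thus $\|\psi_{jl}-\psi_{11}\|_{\mathcal W}\le C\sqrt s$.

*Contraction.* Replace every $\psi_{jl}$ in (10) by $\psi_{11}$, and bound the change using (8). Note that $\sum(-1)^{j+l}L_{jl}=\operatorname{Gr}(\hat v_1-\hat v_2)$, and that
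$$[\hat v_1-\hat v_2]\le gY+C\mathfrak e,\qquad[\hat v_j]\le C(1+T_j).$$
This gives
$$[F]^2\le2(gY+C\mathfrak e)^2+C\sqrt s\,(1+T_1+T_2)^2+C\mathfrak e^2 .$$
Now $\sqrt2g<1$, $T_1\le T_2+Y$ and $s\le s_0\to0$. Combining with (9), we find for large $m$ that
$$Y\le Cs^{1/4}(1+T_2)+C\mathfrak e.\tag{11}$$

**(4) Summing the scales.** Write $z_s,\hat K_s,K_s$ for the objects built from $\phi_s$. By (8), $K_{s_0}+\lambda\preceq CS$. So Theorem 5 gives
$$\|\hat K_{s_0}-K_{s_0}\|_S\prec(m\lambda)^{-1/10},$$
and in particular $[z_{s_0}/\sqrt m]\le C$.

Halve the scale until it lies in $[m^{-1/2},2m^{-1/2})$. By (11), each step multiplies $1+[z_s/\sqrt m]$ by at most $1+Cs^{1/4}+C\mathfrak e$. These factors have a bounded product. At the last scale, Lemma 1(3) and (2) give $[(z-z_s)/\sqrt m]\le C\mathfrak e$. Summing (11) and using (1),
$$\|\hat K-\hat K_{s_0}\|_*\le Cs_0^{1/4}+C\mathfrak e\log m\le C(m\lambda)^{-1/40}.$$

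Finally, for $s'<s$, Lemmas 1(3) and 5 and (8) give $\|\mathbb E\hat K_s-\mathbb E\hat K_{s'}\|_S\le Cs$ at every large width. Keep $S,s,s'$ fixed and let the width tend to infinity, using (6). Then let $s'\to0$. The kernels $K_{s'}$ converge boundedly and pointwise to $K$, because the contractions in Definition 1 depend continuously on the activation. Thus $\|K_s-K\|_S\le Cs$. Take $s=s_0$ and add the three bounds. ∎

## F PROOF FOR SECTION 3

### F.1 Proof of Corollary 1

Let $P$ be uniform on the inputs. The operators $\hat K$ and $K$ are then $G/(mn)$ and $K_X/n$. For smooth $\phi$, take $\lambda=\lambda_*/n$, so that $K+\lambda\preceq2K$. Apply Theorem 1 with $t/2$ and $\varepsilon/2$.

For ReLU, $\lambda_*\le K(1)-K(\rho_{ij})\le3(1-\rho_{ij})$ whenever $i\ne j$. By the triangle inequality, each $i$ therefore has at most one $j$ with $1+\rho_{ij}<\lambda_*/12$. Let $R$ be the least even integer above $12\lambda_*^{-1}\log(2n)$. The matrix $(\rho_{ij}^R)$ has row sums at most $3$, so $\lambda=\min(1,3/n)$ is admissible. Since $K+\lambda\preceq(1+3/\lambda_*)K$ and $\lambda_*\le K(1)\le8/7$, Theorem 6 gives
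$$\|\hat K-K\|_K\prec\lambda_*^{-7/2}(n/m)^{1/40}\le tm^{-\varepsilon/40}.$$
Markov's inequality finishes the proof. ∎

### F.2 Proof of Theorem 3

We follow the bias–variance argument of Caponnetto and De Vito (2007).

Put $\varphi=m^{-1/2}z\,\mathbf 1\{\|z\|^2\le C_1m\}$ for a large constant $C_1$. By Lemma 1(4), $\mathbb E\int\|\varphi-z/\sqrt m\|^2dP\le e^{-cm}$. So the approximation theorems also hold for $\operatorname{Gr}\varphi$, with accuracy $1/2$. Since $n\le e^{\sqrt m}$, outside a negligible event no training feature is truncated.

Condition on the weights, and define
$$\Sigma=\int\varphi\varphi^\top dP,\qquad w_\lambda=(\Sigma+\lambda)^{-1}\int f_*\varphi\,dP,\qquad\hat\ell(x)=\varphi(x)^\top(\Sigma+\lambda)^{-1}\varphi(x).$$
Note that $\hat\ell\le C_1/\lambda$.

*Bias.* Inversion reverses the semidefinite order. Hence, outside a negligible event,
$$\mathcal A:=\|f_*-w_\lambda^\top\varphi\|^2+\lambda\|w_\lambda\|^2=\lambda\langle f_*,(\operatorname{Gr}\varphi+\lambda)^{-1}f_*\rangle\le2\lambda\langle f_*,(K+\lambda)^{-1}f_*\rangle .$$

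*Effective dimension.* We have the variational formula
$$\lambda\hat\ell(x)=\min_f\Big\{\Big\|\varphi(x)-\int f\varphi\,dP\Big\|^2+\lambda\|f\|^2\Big\}.$$
Define $\ell(x)$ in the same way from a feature map of $K$, so that $\int\ell\,dP=d_\lambda$. Fix $x$ and let $f$ be the minimizer for $K$. With respect to $P'=(P+\delta_x)/2$, the signed measure $\delta_x-f\,dP$ has a density of squared norm at most $4+4\|f\|^2$. Theorem 1, applied to $P'$, gives $\hat\ell(x)\le5\ell(x)+4$ outside a negligible event. Therefore
$$\mathbb E\int\hat\ell\,dP\le5d_\lambda+5 .$$
For ReLU we use $\hat\ell\le C_1/\lambda$ instead.

*Sampling.* Let $\hat\Sigma$ be the sample version of $\Sigma$. Consider independent centered symmetric $m\times m$ matrices of norm at most $L$, whose variances sum to a matrix of norm at most $L$. The matrix Bernstein inequality (Tropp, 2012) says that their sum exceeds $1/2$ in norm with probability at most $2me^{-c/L}$. With $L=C/(n\lambda)$, this gives $\hat\Sigma+\lambda\succeq\frac12(\Sigma+\lambda)$ with probability at least $1-1/m$.

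Put $\hat w=\sqrt m\,\hat a$. Then
$$\hat w-w_\lambda=(\hat\Sigma+\lambda)^{-1}u,\qquad u=\frac1n\sum_i\varphi(x_i)\big(y_i-w_\lambda^\top\varphi(x_i)\big)-\lambda w_\lambda .$$
Given the weights, $u$ is centered, and
$$\mathbb E\,u^\top(\Sigma+\lambda)^{-1}u\le\frac{\sigma^2}n\int\hat\ell\,dP+\frac{C_1\mathcal A}{n\lambda}.$$
On the sampling event above,
$$\|f_*-\hat w^\top\varphi\|^2+\lambda\|\hat w\|^2=\mathcal A+\|(\Sigma+\lambda)^{1/2}(\hat w-w_\lambda)\|^2\le\mathcal A+4u^\top(\Sigma+\lambda)^{-1}u .$$
Outside a negligible event, removing the truncation changes the predictor by at most $\sqrt\lambda\|\hat w\|$ in $L^2(P)$. Markov's inequality completes the proof. ∎

### F.3 Proof of Corollary 2

We adapt the induction of Nguyen (2021) and Ling et al. (2023). Let $r=Z^\top a-y$. Outside a negligible event, the initialization satisfies $\|W\|<\kappa_0$, $\|a\|\le2$, $\|Z\|_F\le C\sqrt{mn}$ and $G\succeq m\lambda_*/2$. Since $\|r(0)\|\prec\sqrt n$, it also satisfies $\|r(0)\|=o(\sqrt{m\lambda_*})$.

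Suppose that up to time $\tau$,
$$\|W\|\le\kappa,\qquad\|a\|\le3,\qquad\|Z-Z(0)\|_F\le\tfrac15\sqrt{m\lambda_*}.\tag{12}$$
Then $m\lambda_*/4\preceq G\preceq1/\eta$. If $r=0$ the iteration is stationary. Otherwise put $\delta_\tau=\eta\|Zr\|^2/\|r\|$, so that
$$\eta m\lambda_*\|r\|/4\le\delta_\tau\le\|r\| .$$
By implicit differentiation, the gradients in $W$ and $U$ have norm at most $C\sqrt{mn}\|r\|$. If the constant in $\eta'$ is small, one step moves $(W,U)$ by at most $c'\delta_\tau/\sqrt{mn}$, with $c'$ as small as we wish. By contraction, it moves $Z$ by at most $\delta_\tau/16$ in Frobenius norm. It moves $a$ by at most $2\delta_\tau/\sqrt{m\lambda_*}\le1$.

The new residual is $(I-\eta G)r+(Z(\tau+1)-Z(\tau))^\top a(\tau+1)$, and $\|(I-\eta G)r\|\le\|r\|-\delta_\tau/2$. Hence
$$\|r(\tau+1)\|\le\|r(\tau)\|-\delta_\tau/4\le(1-\eta m\lambda_*/16)\|r(\tau)\| .$$
In particular, $\sum_{\tau'\le\tau}\delta_{\tau'}\le4\|r(0)\|=o(\sqrt{m\lambda_*})$. Summing the movements of $W$, $a$ and $Z$ shows that (12) holds at time $\tau+1$. ∎
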